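\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{rema}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A short proof of asymptotic normality for causal survival forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal survival forests estimate heterogeneous treatment effects from right-censored data.
We give a short, self-contained proof of their pointwise central limit theorem. One variance
inequality replaces the forest weights by a deterministic kernel, and handles both the sampling
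noise and the noise from cross-fitted nuisance estimates. No earlier result on forests is used.
At almost every test point, and wherever the covariate density is continuous, the proof allows
a wider range of subsample sizes than the original theorem. We show by example that the original
range is incorrect at some exceptional points, and give a range that is valid everywhere.
\end{abstract}

\section{Introduction}

Random forests are widely used to estimate heterogeneous treatment effects, in part because they
come with pointwise confidence intervals \citep{WA,ATW}. \citet{CKSWZ} extended them to
right-censored outcomes. In their setting, a unit has covariates $X\in\XX=[0,1]^p$, a treatment
$W\in\{0,1\}$, potential survival times $T(0),T(1)$ and a censoring time $C$. The target is
\[
\tau(x)=\E[y(T(1))-y(T(0))\mid X=x]
\]
for a given transformation $y$. Their main result, Theorem~3, states that a causal survival forest
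grown on subsamples of size $\ell=n^\gamma$ satisfies
\begin{equation}\label{eq:clt}
\frac{\hat\tau(x)-\tau(x)}{\sigma_n(x)}\Rightarrow N(0,1),
\end{equation}
where $\sigma_n^2(x)$ equals $\ell/n$ up to a polylogarithmic factor.

A long chain of arguments lies behind this result. The estimator is coupled to an oracle
estimator by a term-by-term expansion of the score. The oracle is coupled to a regression forest
by the linearization theory of \citet{ATW}. The regression forest is then handled by the central
limit theorem of \citet{WA}. That theorem rests on a bias bound, an analysis of potential nearest
neighbors, an ``incrementality'' theorem comparing the variance of a tree with that of its
H\'ajek projection, an extension to double-sample trees, and moment bounds for the projection.

Our proof works directly with the function
\begin{equation}\label{eq:K}
K(z)=n\,\E[\alpha_i\mid X_i=z],
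\end{equation}
where $\alpha_i$ is the forest weight of unit $i$ at $x$. The estimating equation is linear, so
the error splits into a weighted sum of noise terms and a weighted sum of the differences
$\tau(X_i)-\tau(x)$. We make this split \emph{before} projecting. The second sum is bounded in
absolute value. For conditionally centered noise $\eps_i$, honesty makes the projection of
$\sum_i\alpha_i\eps_i$ exactly $n^{-1}\sum_iK(X_i)\eps_i$. The two sums differ by $O_p(\ell/n)$,
even when the noise is built from cross-fitted estimates. What remains is a sum of independent
terms with coefficients at most $\ell/n$ and standard deviation about $\sqrt{\ell/n}$, for which
Lyapunov's condition is immediate. Besides Lyapunov's theorem, the proof uses only Chernoff's
bound, Doob's inequality and the Hoeffding decomposition.

We obtain the conclusion of \citet{CKSWZ} under their condition on the nuisance rates. Our range
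of $\gamma$ strictly contains theirs at every continuity point of the covariate density, and at
almost every $x$ in any case. They assert their range at \emph{every} $x$ for an arbitrary density
bounded away from zero and infinity. That assertion is false (Proposition~\ref{prop:counter}), so
on the exceptional null set we prove \eqref{eq:clt} for a range of $\gamma$ that depends on the
density bounds.

Section~\ref{sec:csf} describes the estimator. Section~\ref{sec:theory} states three lemmas and
the theorem, and compares the theorem with the original. Appendices~\ref{app:kernel}--\ref{app:main}
contain the whole proof. Appendix~\ref{app:counter} contains the counterexample, which the proof
does not use.

\subsection{Related work}

The closest argument is that of \citet{WA}. Up to scaling, $K$ is their conditional expected tree
weight. Our lower bound on $\E K^2$ follows their idea that this weight is concentrated on a small
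set, whose hyperbolic shape goes back to \citet{LJ}. \citet{PCM} give a general U-statistic
formulation and another proof of the variance ratio bound, \citet{Naf} refine the description of
the projection variance, and \citet{RS} prove high-dimensional linearization bounds and apply them
to forests with nuisance parameters. For other local estimators with orthogonal scores, see
\citet{OSW}, \citet{Juergens} and \citet{Qiu}; the last of these again obtains normality from
\citet{WA}.

Most of our ingredients are known. Forests are related to kernel smoothers by \citet{AG} and
\citet{Scornet}. Inequality~\eqref{eq:drop} is a form of the variance drop lemma
\citep{Hoeffding,ES,MB}. Bounding a leaf by counting splits is due to \citet{Meinshausen} and
\citet{WA}, the latter using concentration over boxes from \citet{WW}. Generating functions of
split counts appear in \citet{Biau}, and \citet{BPS} study the leaf shapes of the same class of
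trees. The pseudo-outcome \eqref{eq:Y} is that of \citet{RvdL}, and product formulas for its bias
are standard in the theory of double robustness \citep{vdLR}. Separating a cross-fitting error
into its conditional mean and a centered part follows \citet{DML} and \citet{Kennedy}. Our
contribution is the shorter route through these ideas, in particular the double use of
Lemma~\ref{lemm:replace}, together with the improved threshold for $\gamma$ and the counterexample.

\section{Causal survival forests}\label{sec:csf}

Let $Z_i=(X_i,O_i)$, $i=1,\dots,n$, be i.i.d., where we call $O_i=(W_i,T_i,C_i)$ the response.
We observe $X_i$, $W_i$, $T_i\wedge C_i$ and $1\{T_i\le C_i\}$. The test point $x$ is fixed.
The symbols $\lesssim$ and $\asymp$ denote bounds for large $n$, with constants that depend on
neither $n$ nor the data. The following collects Assumptions 1--6 of \citet{CKSWZ}.

\begin{assu}[Identification]\label{assu:id}
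For some $h<\infty$, $y(t)=y(h)$ whenever $t\ge h$. We have $T=T(W)$,
$\{T(0),T(1)\}\perp W\mid X$ and $T\perp C\mid X,W$. The propensity $e(z)=\PP(W=1\mid X=z)$ is
bounded away from $0$ and $1$, and $\PP(C\ge h\mid X,W)\ge\eta>0$.
\end{assu}

\subsection{The estimating equation}

Put $\tilde T=T\wedge h$, $\tilde U=\tilde T\wedge C$ and $\Delta=1\{\tilde T\le C\}$. Then
$y(T)=y(\tilde T)$ is observed when $\Delta=1$. The nuisance functions are $e$,
$m(z)=\E[y(T)\mid X=z]$, and, for $s\le h$,
\begin{align*}
Q_w(s|z)&=\E[y(T)\mid X=z,\,W=w,\,\tilde T>s],\\
S_w(s|z)&=\PP(C\ge s\mid X=z,\,W=w)=\exp\Big(-\int_0^s\lambda_w(u|z)\,du\Big).
\end{align*}
The value of $Q$ is arbitrary when its conditioning event is null. We write $G=1/S$, so that the
derivative in $s$ is $G'=\lambda/S$, and we often omit the arguments $W$ and $X$.

The estimates $\hat e,\hat m,\hat Q,\hat S$ are cross-fitted. That is, the indices are divided in
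advance into a fixed number of folds, and the estimates used on a fold are trained outside it.
Let $\hat\lambda$ be the hazard of $\hat S$ and let $\hat G=1/\hat S$. Then
\begin{equation}\label{eq:one}
\hat G(\tilde U)-\int_0^{\tilde U}\hat G'(s)\,ds=1 .
\end{equation}
By \eqref{eq:one}, the doubly robust score in equation (11) of \citet{CKSWZ} equals
\begin{gather}
\hat\psi(t)=(W-\hat e)\{\hat Y-\hat m-t\,(W-\hat e)\},\quad\text{where}\notag\\
\hat Y=\{\Delta\,y(T)+(1-\Delta)\hat Q(\tilde U)\}\,\hat G(\tilde U)
-\int_0^{\tilde U}\hat Q(s)\hat G'(s)\,ds.\label{eq:Y}
\end{gather}
The estimate $\hat\tau(x)$ is the root in $t$ of $\sum_i\alpha_i\hat\psi_i(t)=0$. Writing
$\hat\eps=\hat\psi(\tau(X))$ and $\hat e_i=\hat e(X_i)$, we get
\begin{equation}\label{eq:exact}
\hat\tau(x)-\tau(x)=
\frac{\sum_i\alpha_i\hat\eps_i+\sum_i\alpha_i(W_i-\hat e_i)^2\{\tau(X_i)-\tau(x)\}}
{\sum_i\alpha_i(W_i-\hat e_i)^2}.
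\end{equation}
We write $Y$ and $\eps$ for $\hat Y$ and $\hat\eps$ computed with the true nuisance functions.

\subsection{The forest weights}

Let $\xi$, independent of the data, contain all the randomness used by one tree. It determines a
uniformly drawn subsample $A$ of size $\ell=n^\gamma$ (rounded), with $0<\gamma<1$, and an
estimation set $A_0\subseteq A$ of fixed size $\ell_0\ge\lfloor\ell/2\rfloor$. The tree partitions
$\XX$ into boxes by recursive axis-aligned splits.

\begin{assu}[Trees]\label{assu:tree}
For constants $0<\nu<1/2$, $\varsigma>0$ and $k\ge1$, the following hold.
\begin{itemize}
\item \emph{Symmetry.} The law of the tree is unchanged by relabeling the observations.
\item \emph{Honesty.} Given $\xi$, the partition is a function of $(X_i)_{i\in A}$ and
$(O_i)_{i\in A\setminus A_0}$.
\item \emph{Balance.} Each child receives at least a fraction $\nu$ of its parent's estimation
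points, and each leaf contains between $1$ and $k$ estimation points.
\item \emph{Random splits.} Each split on the path to $x$ is along any given coordinate with
probability at least $\varsigma$, whatever the directions of the earlier splits.
\end{itemize}
\end{assu}

This covers both kinds of honest tree in \citet{WA}. Let $L$ be the leaf containing $x$, and let
$\E_*$ average over $\xi$ with the data fixed. The tree weights and forest weights are
\[
a_i=\frac{1\{i\in A_0,\ X_i\in L\}}{\#\{j\in A_0:X_j\in L\}},\qquad \alpha_i=\E_*a_i .
\]
Both sets of weights sum to one. By honesty, \emph{neither $a_i$ nor $\alpha_i$ is a function of
$O_i$}. By symmetry, $K$ in \eqref{eq:K} does not depend on $i$. Since $a_i\le1\{i\in A\}$,
\begin{equation}\label{eq:basic}
0\le K\le\ell,\qquad
\E[K(X)g(X)]=\E\sum_i\alpha_ig(X_i)=\E\sum_ia_ig(X_i)
\end{equation}
for bounded $g$. In particular, $\E K(X)=1$ and $\E K(X)^2\le\ell$.

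\section{Asymptotics}\label{sec:theory}

The next two assumptions are taken from Section~3 of \citet{CKSWZ}, except that we do not need
their Lipschitz conditions on $m$, $Q$ and $S$. Here $\|\cdot\|$ is the supremum over $z\in\XX$.

\begin{assu}[Design and smoothness]\label{assu:smooth}
The law $\mu$ of $X$ has a density $f$ with $0<f_-\le f\le f_+<\infty$. The functions $\tau$, $e$
and $\lambda_w(s|\cdot)$, for $s\le h$ and $w=0,1$, are Lipschitz with a common constant.
\end{assu}

\begin{assu}[Nuisance estimates]\label{assu:nuis}
On each fold, the largest of the errors $\|\hat e-e\|$, $\|\hat m-m\|$, $\|(\hat S_w-S_w)(s)\|$,
$\|(\hat Q_w-Q_w)(s)\|$ and $\|(\hat G'_w-G'_w)(s)\|$ over $s\le h$ and $w=0,1$, which we denote
by $\delta$, is $o_p(1)$. Moreover, uniformly in $s\le h$ and $w$,
\begin{gather*}
\E\|\hat e-e\|^2=o(b_n^2),\qquad \E\|(\hat G'_w-G'_w)(s)\|^2=o(d_n^2),\\
\E\|\hat m-m\|^2+\E\|(\hat S_w-S_w)(s)\|^2+\E\|(\hat Q_w-Q_w)(s)\|^2=o(c_n^2).
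\end{gather*}
We put $r_n=\max\{(c_n+d_n)c_n,\ b_nc_n,\ b_n^2\}$.
\end{assu}

\begin{assu}[Moments]\label{assu:mom}
For some $q>2$, $\E[|y(T)|^q\mid X,W]$ is bounded. The variance $v(z)=\E[\eps^2\mid X=z]$ is
bounded away from zero in a neighborhood of $x$.
\end{assu}

\begin{rema}
Assumption~\ref{assu:mom}, the bound on leaf size and the use of infinitely many trees are not
displayed in \citet{CKSWZ}. They come with the theorem of \citet{WA} that their proof invokes.
The moment bound is automatic for restricted means and survival probabilities, and without a
condition on $v$ the function $y$ could be constant. Their proof also takes the weights to be
those of an honest forest, as we do. The splitting criterion is otherwise arbitrary. For example,
it may be their $\widetilde\Delta$-criterion, with nuisance functions that are known or are fitted
on $A\setminus A_0$. Placing splits with nuisance estimates trained on the responses in $A_0$
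violates honesty, and neither their argument nor ours covers that practice. The estimates in the
equation \eqref{eq:exact} may be cross-fitted on the same sample that grows the forest.
\end{rema}

Call $x$ a \emph{strong Lebesgue point} if $\vol(R)^{-1}\int_R|f-f(x)|\to0$ as the diameter of
$R$ tends to zero, over axis-aligned boxes $R\subseteq\XX$ containing $x$. Every continuity point
of $f$ has this property. So does almost every point, because averages of a bounded measurable
function over such boxes converge to the function almost everywhere \citep{JMZ}; apply this to
$|f-c|$ for rational $c$. Define
\[
\nu_x=\begin{cases}\nu&\text{if $x$ is a strong Lebesgue point,}\\
\nu f_-/f_+&\text{otherwise,}\end{cases}
\qquad
\beta_x=\frac{\varsigma\,\nu_x}{\log(1/\nu)},\qquad \kappa_x=\frac1{1+2\beta_x}.
\]
The first lemma contains everything we need about the geometry of the trees.

\begin{lemm}\label{lemm:kernel}
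Under Assumptions~\ref{assu:tree} and~\ref{assu:smooth}, for every $b<\beta_x$,
\[
\E K(X)^2\gtrsim\frac{\ell}{\log^p\ell},\qquad \E\big[K(X)\,|X-x|\big]\lesssim\ell^{-b}.
\]
\end{lemm}

The second says that the forest acts on noise like a kernel smoother. The noise may depend
arbitrarily on the other folds, even though those folds also influence the weights.

\begin{lemm}\label{lemm:replace}
Let Assumption~\ref{assu:tree} hold. Fix $I\subseteq\{1,\dots,n\}$, and let $\F$ be generated by
$(Z_j)_{j\notin I}$ and any randomness independent of the data and of $\xi$. For $i\in I$, let
$\zeta_i$ be a function of $Z_i$ and $\F$ with $\E[\zeta_i\mid X_i,\F]=0$ and
$\E[\zeta_i^2\mid X_i,\F]\le1$. Then
\[
\Big\|\sum_{i\in I}\alpha_i\zeta_i-\frac1n\sum_{i\in I}K(X_i)\zeta_i\Big\|_{L^2}\le\frac{2\ell}{n},
\qquad
\Big\|\sum_{i\in I}\alpha_i\zeta_i\Big\|_{L^2}\le\sqrt{\frac{\E K(X)^2}{n}}+\frac{2\ell}{n}.
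\]
\end{lemm}

The third concerns a single observation and does not involve the forest.

\begin{lemm}\label{lemm:score}
Under Assumptions~\ref{assu:id} and \ref{assu:smooth}--\ref{assu:mom}, $\E[\eps\mid X]=0$ and
$\E[|\eps|^q\mid X]\lesssim1$. Fix a fold, and let $\F$ be generated by the data outside it and
any randomness used in fitting. There is an $\F$-measurable $R_n=o_p(r_n)$ such that, for
observations in the fold and on the event $\{\delta\le\eta/2\}$,
\[
\big|\E[\hat\eps\mid X,\F]\big|\lesssim R_n,\qquad
\E[(\hat\eps-\eps)^2\mid X,\F]\lesssim\delta^2 .
\]
\end{lemm}

Inserting the three lemmas into \eqref{eq:exact} gives the main result.

\begin{theo}\label{theo:main}
Suppose that Assumptions~\ref{assu:id}--\ref{assu:mom} hold and that $\kappa_x<\gamma<1$. Then
\[
\sigma_n^2(x)=\frac{\E[K(X)^2v(X)]}{n\,e(x)^2(1-e(x))^2}
\qquad\text{satisfies}\qquad
\frac{\ell}{n\log^p(n/\ell)}\lesssim\sigma_n^2(x)\lesssim\frac{\ell}{n}.
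\]
If $r_n=O(\sigma_n(x))$, then $\{\hat\tau(x)-\tau(x)\}/\sigma_n(x)\Rightarrow N(0,1)$.
\end{theo}

\begin{rema}
The conclusion also holds for a forest of $B$ independently drawn trees if
$B\sigma_n^2(x)\to\infty$, for instance if $B\ge n$. Given the data, the Monte Carlo variance of
the numerator of \eqref{eq:exact} is at most $B^{-1}\sum_i\alpha_i\hat\psi_i(\tau(x))^2$. This is
$O_p(1/B)$ by honesty and Lemma~\ref{lemm:score}. The denominator is treated in the same way.
\end{rema}

\subsection{The range of subsample sizes}

\citet{CKSWZ} assume $\kappa<\gamma<1$, where
\[
\kappa=\Big(1+\frac{\varsigma\log(1/(1-\nu))}{\log(1/\nu)}\Big)^{-1}.
\]
By convexity, $\log(1/(1-\nu))<2\nu\log2$ for $0<\nu<1/2$. Hence $\kappa_x<\kappa$ at every strong
Lebesgue point, and at all points if $f_-/f_+\ge\log2$. In these cases Theorem~\ref{theo:main}
contains their Theorem~3. For example, $\nu=0.2$ and $\varsigma=0.4$ give $\kappa\approx0.947$,
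while $\kappa_x\approx0.910$ at a strong Lebesgue point. At the remaining points, no threshold
below one can be valid for all densities.

\begin{prop}\label{prop:counter}
Let $p=2$ and $x=(0,0)$, and fix $0<\nu<1/2$ and $0<\gamma<1$. There is a distribution satisfying
Assumptions~\ref{assu:id}, \ref{assu:smooth} and~\ref{assu:mom}, with $m$, $Q$ and $S$ also
Lipschitz in $z$, that has the following property. If the true nuisance functions are used, and
the trees satisfy Assumption~\ref{assu:tree} with split directions chosen by independent fair
coins, then
\[
\sqrt{n/\ell}\,\{\hat\tau(x)-\tau(x)\}\to\infty\quad\text{in probability.}
\]
\end{prop}

The cut points in Proposition~\ref{prop:counter} may be chosen by any honest, balanced rule. The
example therefore applies to the $\widetilde\Delta$-criterion with one candidate variable per node.

\appendix
\begin{center}\Large Appendix\end{center}

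\section{Proof of Lemma~\ref{lemm:kernel}}\label{app:kernel}

Both bounds come from one event. Let $\hat\mu$ be the empirical law of $(X_i)_{i\in A_0}$. The
Kullback--Leibler divergence between Bernoulli laws with means $s$ and $t$ is at least
$(\sqrt s-\sqrt t)^2$. Chernoff's bound therefore gives, for a fixed box $R$,
\[
\PP\big(|\sqrt{\hat\mu(R)}-\sqrt{\mu(R)}|>u\big)\le2\exp(-\ell_0u^2)
\]
\citep[see also][]{Okamoto}. Take $u^2=(2p+1)\log(\ell+1)/\ell_0$ and a union bound over the at
most $(\ell+1)^{2p}$ boxes with corners on the grid of mesh $1/\ell$. Any box lies between two
grid boxes, the inner one possibly empty, whose masses differ by $O(1/\ell)$. So, on an event
$\Omega$ of probability at least $1-2/\ell$,
\begin{equation}\label{eq:boxes}
\sup_R\big|\sqrt{\hat\mu(R)}-\sqrt{\mu(R)}\big|\lesssim\sqrt{\log\ell/\ell}.
\end{equation}

\emph{First bound.} Since $\hat\mu(L)\le k/\ell_0$, on $\Omega$ we have $\vol(L)\le a$ for a
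deterministic $a\asymp\log\ell/\ell$. As $L$ is a box containing $x$, it then lies in
$H=\{z\in\XX:\prod_j|z_j-x_j|\le a\}$. The distribution function of a product of $p$ independent
uniform variables gives
\[
\vol(H)\le2^pa\sum_{j=0}^{p-1}\frac{\log^j(1/a)}{j!}\lesssim\frac{\log^p\ell}{\ell}.
\]
By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
$\PP(\Omega)^2\le\E[K(X)1_H(X)]^2\le\mu(H)\,\E K(X)^2$. This proves the first bound.

\emph{Second bound.} By \eqref{eq:basic}, it suffices to bound the expected length of each side of
$L$. Let $L_0\supset L_1\supset\cdots$ be the nodes containing $x$, and let $D$ be the largest
integer with $\nu^D\ell_0\ge\log^2\ell$. By balance, for large $n$ each $L_t$ with $t<D$ is split,
and both children contain at least $\log^2\ell$ estimation points. Thus \eqref{eq:boxes} gives, on
$\Omega$ and uniformly in $t<D$,
\begin{equation}\label{eq:mass}
\mu(L_t\setminus L_{t+1})\ge(\nu-o(1))\,\mu(L_t).
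\end{equation}
The split shortens the side that it cuts by the fraction $\vol(L_t\setminus L_{t+1})/\vol(L_t)$.
By \eqref{eq:mass}, this fraction is at least $\nu f_-/f_+-o(1)$. In particular, the diameter falls
below any given level once each coordinate has been split a fixed number of times. At a strong
Lebesgue point, the volume fraction and the mass fraction differ by an amount that tends to zero
with the diameter of $L_t$. In either case, for any $0<\omega<\nu_x$ there is a constant $N$ such
that, on $\Omega$ and for large $n$, the fraction is at least $\omega$ once every coordinate has
been split $N$ times.

Let $N_j(t)$ count the splits along coordinate $j$ among the first $t$. Conditioning one step at a
time gives, for $0<u<1$ and $s\le t\le D$,
\begin{equation}\label{eq:pgf}
\E\big[(1-u)^{N_j(t)-N_j(s)}\mid\text{first $s$ directions}\big]\le(1-\varsigma u)^{t-s}.
\end{equation}
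Let $t_0$ be the smaller of $D$ and the first $t$ with $\min_jN_j(t)\ge N$. Markov's inequality and
\eqref{eq:pgf} with $u=1/2$ give $\PP(t_0=t)\le p2^N(1-\varsigma/2)^{t-1}$. On $\Omega$, side $j$
of $L$ has length at most $(1-\omega)^{N_j(D)-N_j(t_0)}$. By \eqref{eq:pgf} with $u=\omega<1/2$,
the mean of this bound is at most
\[
\sum_{t=0}^D\PP(t_0=t)(1-\varsigma\omega)^{D-t}\lesssim(1-\varsigma\omega)^D
\le\exp(-\varsigma\omega D)\lesssim\Big(\frac{\log^2\ell}{\ell}\Big)^{\varsigma\omega/\log(1/\nu)}.
\]
The complement of $\Omega$ contributes at most $2/\ell$, and $\beta_x<1$. Taking $\omega$ close
to $\nu_x$ completes the proof.\qed

\section{Proof of Lemma~\ref{lemm:replace}}

Consider square-integrable functions of independent variables $Z_i$, and let $\E_i$ integrate out
$Z_i$. The Hoeffding projections $\Pi_J=\prod_{i\in J}(1-\E_i)\prod_{i\notin J}\E_i$ are mutually
orthogonal and sum to the identity. Also, $\Pi_Jg=0$ unless $g$ depends on every $Z_i$ with
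$i\in J$. Let $g_\xi$ be a function indexed by $\xi$. Suppose that, for each $J$ in a family
$\mathcal J$, the set of $\xi$ with $\Pi_Jg_\xi\ne0$ has probability at most $\theta$. The
Cauchy--Schwarz inequality gives $(\E_*\Pi_Jg_\xi)^2\le\theta\,\E_*(\Pi_Jg_\xi)^2$, and so, by
orthogonality,
\begin{equation}\label{eq:drop}
\E\Big(\sum_{J\in\mathcal J}\Pi_J\E_*g_\xi\Big)^2\le\theta\,\E g_\xi^2 .
\end{equation}
We use this twice with $\theta=(\ell/n)^2$, which bounds the probability that $A$ contains two
given indices.

First condition on $\F$, and take $g_\xi=\sum_{i\in I}a_i\zeta_i$, which depends only on
$(Z_i)_{i\in A\cap I}$. Jensen's inequality and honesty give
$\E[g_\xi^2\mid\F]\le\E[\sum_{i\in I}a_i\zeta_i^2\mid\F]\le1$. Honesty also gives
$\E_i(\alpha_i\zeta_i)=0$. Hence $\E_*g_\xi=\sum_{i\in I}\alpha_i\zeta_i$ has mean zero, and its
projection $\Pi_{\{i\}}$ is $\bar\alpha_i\zeta_i$, where $\bar\alpha_i=\E[\alpha_i\mid X_i,\F]$.
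Applying \eqref{eq:drop} to the sets with $|J|\ge2$ yields
\begin{equation}\label{eq:step1}
\E\Big(\sum_{i\in I}(\alpha_i-\bar\alpha_i)\zeta_i\Big)^2\le(\ell/n)^2 .
\end{equation}

Next condition on $Z_i$ alone, and take $g_\xi=a_i$ as a function of the other observations. Then
$\E_*g_\xi=\alpha_i$ has conditional mean $K(X_i)/n$, and $\Pi_Ja_i=0$ unless
$J\cup\{i\}\subseteq A$. Applying \eqref{eq:drop} to the nonempty sets, and using
$\E a_i^2\le\E a_i=1/n$, yields
\[
\E(\bar\alpha_i-K(X_i)/n)^2\le\E(\alpha_i-K(X_i)/n)^2\le(\ell/n)^2/n ,
\]
where the first step is Jensen's inequality. Given $\F$, the terms $(\bar\alpha_i-K(X_i)/n)\zeta_i$
are independent and centered, so their sum has second moment at most $(\ell/n)^2$. Together with
\eqref{eq:step1}, this proves the first claim. The second follows because the terms
$K(X_i)\zeta_i$ are also independent and centered given $\F$.\qed

\section{Proof of Lemma~\ref{lemm:score}}

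Condition on $\F$ and suppose that $\delta\le\eta/2$. On $[0,h]$ we then have $G,\hat G\le2/\eta$
and $|\hat G-G|\lesssim|\hat S-S|$. Also $G'\ge0$ and $\int_0^hG'\le1/\eta$. The functions $m$ and
$\tau$ are bounded by Assumption~\ref{assu:mom}.

\emph{Means.} Subtracting $y(T)$ times \eqref{eq:one} from \eqref{eq:Y} gives
\[
\hat Y-y(T)=1\{C<\tilde T\}\{\hat Q(C)-y(T)\}\hat G(C)
-\int_0^{\tilde T}1\{C\ge s\}\{\hat Q(s)-y(T)\}\hat G'(s)\,ds .
\]
Given $(X,W,T)$, the variable $C$ has survival function $S$ and density $\lambda S$ on $[0,h)$.
Integrate first over $C$ and then over $T$, and use $\lambda G=G'$, to get
\begin{equation}\label{eq:product}
\E[\hat Y-y(T)\mid X,W]
=\int_0^h\PP(\tilde T>s\mid X,W)\,S\,(\hat Q-Q)\,\{\lambda(\hat G-G)-(\hat G'-G')\}\,ds .
\end{equation}
Assumption~\ref{assu:id} gives $\E[y(T)\mid X,W]=m+(W-e)\tau(X)$, and therefore
\[
\E[\hat\eps\mid X]=\E[(W-\hat e)(\hat Y-y(T))\mid X]+(\hat e-e)(\hat m-m)-\tau(X)(\hat e-e)^2 .
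\]
With the true nuisance functions this is zero. In general, \eqref{eq:product} bounds its absolute
value by a constant times
\begin{multline*}
R_n=\|\hat e-e\|\,\|\hat m-m\|+\|\hat e-e\|^2\\
+\sum_{w=0,1}\int_0^h\|(\hat Q_w-Q_w)(s)\|
\Big\{\|\lambda_w(s)\|\,\|(\hat S_w-S_w)(s)\|+\|(\hat G'_w-G'_w)(s)\|\Big\}\,ds .
\end{multline*}
Since $\int_0^h\lambda_w(s|z)\,ds\le\log(1/\eta)$ and $\lambda_w$ is Lipschitz in $z$, we have
$\int_0^h\|\lambda_w(s)\|\,ds<\infty$. The Cauchy--Schwarz inequality and
Assumption~\ref{assu:nuis} now show that the unconditional mean of $R_n$ is $o(r_n)$.

\emph{Moments.} Let $F=1+|y(T)|+\sup_{s<\tilde T}|Q(s)|$. Given $(X,W)$, the process
$y(T)1\{\tilde T\le s\}+Q(s)1\{\tilde T>s\}$ is the right-continuous martingale of conditional
means of $y(T)$ given survival up to time $s$. Doob's $L^q$ inequality thus gives
$\E[F^q\mid X,W]\lesssim1$. From \eqref{eq:Y} and
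$|\hat Q\hat G'-QG'|\le\delta(G'+\delta+|Q|)$, we read off $|Y|\lesssim F$ and
$|\hat Y-Y|\lesssim\delta F$. Hence $|\eps|\lesssim F$ and $|\hat\eps-\eps|\lesssim\delta F$,
which gives both moment bounds.\qed

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

Write $\sigma_n=\sigma_n(x)$ and $V(z)=e(z)(1-e(z))$. Since $\gamma>\kappa_x$, we can fix
$b<\beta_x$ with $2b\gamma>1-\gamma$.

\emph{Scale.} The function $v$ is bounded above, and is bounded below within some distance $r>0$
of $x$. By Lemma~\ref{lemm:kernel},
\[
\E\big[K(X)^21\{|X-x|>r\}\big]\le(\ell/r)\,\E\big[K(X)|X-x|\big]=o\big(\E K(X)^2\big).
\]
Thus $\sigma_n^2\asymp\E K(X)^2/n$. The stated bounds follow from Lemma~\ref{lemm:kernel},
$\E K(X)^2\le\ell$ and $\log\ell\asymp\log(n/\ell)$. In particular, $\ell/n=o(\sigma_n)$, so every
sum $\sum_{i\in I}\alpha_i\zeta_i$ as in Lemma~\ref{lemm:replace} is $O_p(\sigma_n)$.

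\emph{Bias and denominator.} By \eqref{eq:basic} and Lemma~\ref{lemm:kernel},
$\sum_i\alpha_i|X_i-x|=O_p(\ell^{-b})=o_p(\sigma_n)$. As $\tau$ is Lipschitz and $\hat e$ is
uniformly consistent, the second sum in the numerator of \eqref{eq:exact} is $o_p(\sigma_n)$.
Lemma~\ref{lemm:replace} with $I=\{1,\dots,n\}$ and $\zeta_i=(W_i-e(X_i))^2-V(X_i)$ shows that the
denominator is $\sum_i\alpha_iV(X_i)+o_p(1)=V(x)+o_p(1)$.

\emph{Nuisance error.} On a fold $I$, let
$\zeta_i=(\hat\eps_i-\eps_i-\E[\hat\eps_i\mid X_i,\F])/\delta$ if $0<\delta\le\eta/2$, and let
$\zeta_i=0$ otherwise. By Lemma~\ref{lemm:score}, a constant multiple of $\zeta_i$ satisfies the
conditions of Lemma~\ref{lemm:replace}. With probability tending to one,
\[
\Big|\sum_{i\in I}\alpha_i(\hat\eps_i-\eps_i)\Big|
\lesssim R_n+\delta\,\Big|\sum_{i\in I}\alpha_i\zeta_i\Big|
=o_p(r_n)+o_p(1)\,O_p(\sigma_n)=o_p(\sigma_n).
\]

\emph{Limit.} Sum over the folds and apply Lemma~\ref{lemm:replace} to $\sum_{i=1}^n\alpha_i\eps_i$.
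Then \eqref{eq:exact} becomes
\[
\hat\tau(x)-\tau(x)=\frac{n^{-1}\sum_iK(X_i)\eps_i+o_p(\sigma_n)}{V(x)+o_p(1)}.
\]
The terms $K(X_i)\eps_i/n$ are i.i.d.\ and centered, and their variances sum to $V(x)^2\sigma_n^2$.
Since $K\le\ell$,
\[
\sum_i\E\big|K(X_i)\eps_i/n\big|^q\lesssim(\ell/n)^{q-2}\,\frac{\E K(X)^2}{n}=o(\sigma_n^q).
\]
Lyapunov's theorem and Slutsky's lemma complete the proof.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\emph{The distribution.} Choose $0<\rho<1$ with $8\gamma\rho<1-\gamma$, and an integer
$d\ge1/\rho$. Put $\bar D=\lceil\log\ell/\log(1/(1-\nu))\rceil$, and fix an integer $M$ so large
that $(1-2^{-M})^{\bar D}\ge\ell^{-\rho}$ for all large $\ell$. Let
$\Gamma=\{z\in\XX:z_2\le z_1^d\}$, and let $f$ be proportional to $d(2/\nu)^{M+1}$ on $\Gamma$
and to $1$ elsewhere. Let $W$ be an independent fair coin, $C=3$, $h=2$ and $y(t)=t\wedge2$. Let
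$T(w)\in\{1,2\}$ with $\PP(T(w)=2\mid X=z)=(1+wz_1)/3$. The required assumptions hold, and
$\tau(z)=z_1/3$. Equation \eqref{eq:exact} reads
\[
\hat\tau(x)-\tau(x)=4\sum_i\alpha_i\eps_i+\sum_i\alpha_i\tau(X_i).
\]
The first sum is $O_p(\sqrt{\ell/n})$ by Lemma~\ref{lemm:replace}. The second has variance at most
$\ell/n$, by \eqref{eq:drop} with all nonempty $J$ and $\theta=\ell/n$. Since
$\sqrt{\ell/n}=o(\ell^{-4\rho})$, it suffices to prove that
\begin{equation}\label{eq:bias}
\E\sum_ia_i\tau(X_i)\gtrsim\ell^{-4\rho}.
\end{equation}

\emph{The path to $x$.} Write the nodes containing $x$ as $L_t=[0,u_t]\times[0,u_t']$, up to
boundaries. Let $D$ now be the first depth at which the node has at most $\ell^\rho$ estimation
points. By balance, $D\le\bar D$. On the event $\Omega$ of \eqref{eq:boxes}, for large $n$, we have
$\mu(L_D)\asymp\ell^{\rho-1}$ and
\begin{equation}\label{eq:share}
\nu/2\le\mu(L_{t+1})/\mu(L_t)\le1-\nu/2\qquad(t<D).
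\end{equation}
Extend the coins along the path to an infinite independent sequence. Let $\mathcal E$ be the event
that each of the first $\bar D$ choices of coordinate~2 is immediately preceded by fewer than $M$
consecutive choices of coordinate~1. Then $\PP(\mathcal E)=(1-2^{-M})^{\bar D}\ge\ell^{-\rho}$.

\emph{Most of the mass stays in $\Gamma$.} Work on $\Omega\cap\mathcal E$, and put
$\theta_t=\mu(L_t\setminus\Gamma)/\mu(L_t)$. Call $L_t$ \emph{flat} if $u_t'\le u_t^d$; the root
is flat. In a flat node, $\Gamma$ contains the region $z_2\le u_t'(z_1/u_t)^d$, which occupies a
fraction $1/(d+1)$ of the area. The choice of $f$ then gives $\theta_t\le(\nu/2)^{M+1}$. By
\eqref{eq:share}, any split multiplies $\theta_t$ by at most $2/\nu$. If $\theta_t<\nu/2$ and the
split is along coordinate~2, then $L_{t+1}$ is flat, because otherwise it would contain
$L_t\cap\Gamma$ and violate \eqref{eq:share}. By induction, every $L_t$ with $t\le D$ is at most
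$M-1$ splits below a flat node, and $\theta_t\le(\nu/2)^2$.

It follows that $\ell^{\rho-1}\lesssim\vol(L_D\cap\Gamma)\le u_D^{d+1}$. For large $n$, this gives
$u_D\ge\ell^{-\rho}$, and then $u_D'\lesssim\ell^{2\rho-1}$. So $L_D\cap\{z_1\le\ell^{-3\rho}\}$
lies in a deterministic box of mass $O(\ell^{-1-\rho})$. The event that $\Omega$ holds and this box
contains no estimation point has probability tending to one, and is independent of the coins. With
probability at least $\ell^{-\rho}/2$, every estimation point in $L$ therefore has first coordinate
larger than $\ell^{-3\rho}$. Since $\tau\ge0$, this proves \eqref{eq:bias}.\qed

\end{document}
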